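# On attaining the Cramér–Rao bound for Poisson Regression and Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether one likelihood-based fit can match, in finite samples, the best estimator tailored to each target metric. For Poisson regression with the identity link and any design with $d$ columns, we construct an exactly unbiased estimator whose covariance is at most the inverse Fisher information, computed after a total of $O(d)$ pseudo-counts is added to the true means. The leading constant is one. There are no logarithmic factors and no conditions on the design, the parameter or the sample size. We show that $\Omega(d)$ pseudo-counts are necessary for any estimator, and we prove the same upper bound for the weights of a mixture with known components. We also determine when the plain maximum likelihood estimator (MLE) is efficient. On balanced designs the threshold is $d^{4/3}$ expected counts, up to logarithmic factors. Below this threshold the MLE can be worse than least squares by a factor as large as order $d$.

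## 1 Introduction

Counts whose means are linear in unknown coefficients occur in demand forecasting, in emission tomography (Shepp and Vardi, 1982), and whenever data come from a mixture of known components. The basic model is Poisson regression with the identity link,
$$y_i\sim\mathrm{Poi}(\mu_i)\ \text{ independently},\qquad \mu_i=\langle x_i,\theta\rangle\ge0,\qquad i\in[n],\quad\theta\in\mathbb R^d. \tag{1}$$

Awasthi et al. (2021) made (1) their leading example in comparing two ways to train a model. *Target Metric Optimization* (TMO) minimizes the metric of interest on the training data, which for the square loss means least squares. The likelihood approach fits the model once and serves every metric afterwards. For $d=1$ they showed that the MLE compares favorably with least squares on every design. For general $d$ they proved a square loss bound with a factor $d\log n$, assuming means bounded away from zero and eigenvalue and moment conditions on the design.

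The strongest natural form of this comparison uses the inverse Fisher information as the benchmark. It is the covariance of an oracle that runs least squares with the unknown weights $1/\mu_i$, and no unbiased estimator improves on it in any quadratic metric. Classical theory says that the MLE reaches it when the design is fixed and the means tend to infinity. Applications often have many parameters and mostly empty cells. We ask how close to the oracle one can get without any asymptotics.

This paper makes three contributions.

**Efficiency on Every Design:** In Section 3 we modify Fisher scoring to obtain an unbiased estimator with
$$\mathrm{Cov}(\hat\theta)\preceq\Big(\sum_{i=1}^n\frac{x_ix_i^\top}{\mu_i+Ch_i}\Big)^{-1},\qquad 0<h_i\le1,\qquad\sum_{i=1}^nh_i=d,$$
where $C$ is an absolute constant. We prove that the total correction $Cd$ has the optimal order.

**Example Applications:** In Section 4 we deduce that the estimator never loses more than $O(d/n)$ to least squares in excess square loss. It is locally minimax for all linear functionals at once, with the exact constant, whenever the oracle estimates each mean with vanishing relative error. We also treat i.i.d. samples from mixtures.

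**A Sharp Threshold for the MLE:** In Section 5 we show that the plain MLE needs about $d^{4/3}$ counts to be efficient in the worst case, and that this many suffice on balanced designs. In particular, its one-dimensional advantage over least squares does not carry over to all target metrics in high dimension.

## 2 Prior Work on MLE

Efficiency of the MLE in growing dimension usually requires a sample size superlinear in $d$. Portnoy (1988) needs $d^2$ samples in exponential families. Lin et al. (2024) reach $d^{3/2}$ for jackknifed Z-estimators under regularity conditions. Sur and Candès (2019) show that the classical theory fails for logistic regression when dimension and sample size are proportional. Finite-sample excess risk bounds are available at smaller sample sizes for well-behaved designs (Ostrovskii and Bach, 2021; Lerasle and Roche, 2026), and Bing et al. (2022) bound the $\ell_1$ error of the MLE of mixture weights. These bounds control one global loss up to constant or logarithmic factors.

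Competitive analysis of the MLE was developed by Acharya et al. (2017), sharpened by Han and Shiragur (2021), and brought to regression by Awasthi et al. (2021). It compares worst-case risks and pays for a cover of the model. Juditsky and Nemirovski (2009) show that affine estimators are nearly minimax in Poisson models, for one given functional over one given convex set. Our bound holds at each parameter and for all functionals together.

The closest results in spirit concern location models. Gupta et al. (2022) attain the Cramér–Rao bound of a slightly smoothed model, and Compton and Valiant (2025) study when two-point bounds are attainable. In our setting the Fisher information depends on the unknown parameter, and learning it is the main difficulty. We know of no earlier bound for (1) that has leading constant one and holds on every design.

We use several known ideas. Cross-fitting goes back at least to Schick (1986), and its cyclic three-fold form is folklore. Our smoothing map is a regularized form of the $\ell_1$ Lewis weights, analyzed by the contraction argument of Cohen and Peng (2015). Adding leverage scores to counts appears in the bias reduction of Firth (1993). Our weights are empirical Bernstein bounds (Maurer and Pontil, 2009), and we analyze them by leave-one-out stability (Bousquet and Elisseeff, 2002) through the Poisson identity of Chen (1975). Both lower bounds use the block structure of Neyman and Scott (1948).

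## 3 Efficiency of Cross-Fitted Fisher Scoring

**Notation:** The design $X\in\mathbb R^{n\times d}$ has rank $d$ and nonzero rows $x_i$. We set $\Theta=\{\theta:X\theta\ge0\}$ and $\mu=X\theta$. Operations and inequalities on vectors are entrywise, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the operator norm. We write $\langle a,b\rangle_m=\sum_im_ia_ib_i$ and $|a|_m^2=\langle a,a\rangle_m$. The letters $C,c$ and the symbol $\lesssim$ involve only absolute constants. For $m\in(0,\infty)^n$ let
$$S(m)=\big(X^\top\mathrm{diag}(m)^{-1}X\big)^{-1},\qquad W(m)=S(m)X^\top\mathrm{diag}(m)^{-1},\qquad v_i(m)=x_i^\top S(m)x_i .$$
By the Gauss–Markov theorem,
$$u^\top S(m)u=\min\{|a|_m^2:X^\top a=u\}, \tag{2}$$
with minimizer $a_u(m)=W(m)^\top u$. Formula (2) defines $S(m)$ when $m$ has zero entries. For $\mu>0$, the matrix $S(\mu)$ is the Cramér–Rao bound, and it is the covariance of the oracle $\hat\theta_{\rm or}=W(\mu)y$.

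**General Efficiency:** We first specify where the pseudo-counts go.

**Definition 1.** For $w\ge0$, let $\Phi(w)$ be the unique $m>0$ with $m=w+\sqrt{v(m)}$. Put
$$s(w)=\Phi(w)-w,\qquad h(w)=\frac{s(w)^2}{w+s(w)}.$$

Thus $\Phi$ raises each mean by its own standard error, and $h$ lists the leverage scores at the raised means. Appendix A shows that $\Phi$ is well defined, that $0<h_i\le1$, and that $\sum_ih_i=d$. Our main result is the following.

**Theorem 1.** There is an absolute constant $C$ such that, for every design $X$ and every $\theta\in\Theta$, the output of Algorithm 2 satisfies
$$\mathbb E\,\hat\theta=\theta\qquad\text{and}\qquad\mathrm{Cov}(\hat\theta)\preceq S\big(\mu+C\,h(\mu)\big).$$

**The Estimator:** An interior MLE solves $\theta=W(X\theta)y$, and Fisher scoring iterates this equation. We use fresh counts in each iteration and replace the fitted means by upper confidence bounds. Given weights $\bar m$ and a count vector $N$, define
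$$A=XW(\bar m),\quad Z=AN,\quad r_i=\Big(\sum_jA_{ij}^2N_j+25\,v_i(\bar m)\Big)^{1/2},\quad U(\bar m,N)=\Phi(Z^++5r), \tag{3}$$
where $Z^+$ is the positive part of $Z$.

> **Algorithm 1 (Weights).** Input: a count vector $Y$.
>
> **Step 1:** Give each of the $\sum_iY_i$ unit counts an independent level, equal to $k\ge1$ with probability $2^{-k}$. Let $N^{(k)}$ collect the counts of level $k$.
>
> **Step 2:** Set $m=676\,\Phi(0)$.
>
> **Step 3:** For $k$ from the largest occupied level down to $1$, set $m\leftarrow U(m,N^{(k)})$. Return $m$.

> **Algorithm 2 (Cross-fitted Fisher scoring).** Input: the responses $y$.
>
> **Step 1:** Assign each unit count uniformly at random to one of three folds $Y^{(f)}$, $f\in\mathbb Z/3\mathbb Z$.
>
> **Step 2:** Run Algorithm 1 on each fold to get $m^{(f)}$.
>
> **Step 3:** Return $\hat\theta=\sum_fW(m^{(f-1)})\,Y^{(f)}$.

The expected number of levels is logarithmic in the total count, and $\Phi$ is the limit of a geometrically convergent sequence of weighted least squares computations. Replacing $\hat\theta$ by $\mathbb E[\hat\theta\mid y]$ gives a deterministic estimator with the same guarantee.

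Theorem 1 is proved in Appendix B. Confidence bounds of constant width can fail on a fixed fraction of the rows, and weighted least squares favors exactly the rows whose variance is underestimated. Excluding all failures by a union bound would cost a factor $\log n$. We show instead that the fit changes very little when one count is removed, so it cannot single out those rows. This yields a recursion for expectations alone, which closes because $S$ and $\Phi$ are concave.

**Optimality:** The order $d$ cannot be improved, even if we allow bias, a larger leading constant and any placement of the pseudo-counts.

**Theorem 2.** Let $C_0\ge1$ and $d\ge CC_0^2$. There are a design with $d$ columns and a vector $u$ with the following property. If some estimator $\tilde\theta$ and some vectors $g(\theta)\ge0$ satisfy
$$\mathbb E\,\langle u,\tilde\theta-\theta\rangle^2\le C_0\,u^\top S(\mu+g(\theta))u\qquad\text{for all }\theta\in\Theta,$$
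then $\sup_\theta\sum_ig_i(\theta)\ge cd/C_0$.

The proof is in Appendix C.

## 4 Applications of Efficiency Result

The corollaries of this section are proved in Appendix D.

### 4.1 Poisson Regression

Least squares with any fixed weights has the form $W_0y$ with $W_0X=I$. One estimator competes with all of these, even when $W_0$ is chosen with knowledge of the metric and of $\mu$. Let $\mathcal E(\tilde\theta)=|X(\tilde\theta-\theta)|^2/n$ be the excess square loss, and let $\hat\theta_{\rm ls}$ be ordinary least squares.

**Corollary 1.** For every design, every $\theta\in\Theta$ and every $W_0$ with $W_0X=I$,
$$\mathrm{Cov}(\hat\theta)\preceq\mathrm{Cov}(W_0y)+C\,W_0\,\mathrm{diag}(h(\mu))\,W_0^\top .$$
In particular, $\mathbb E\,\mathcal E(\hat\theta)\le\mathbb E\,\mathcal E(\hat\theta_{\rm ls})+Cd/n$.

To compare with biased estimators as well, define for $\mu>0$
$$\eta=\max_i\ v_i(\mu)/\mu_i^2 .$$
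This is the largest squared relative error of the oracle's fitted means. We always have $\eta\ge d/\sum_i\mu_i$. We call a problem *balanced* if this holds with equality up to a constant factor.

**Corollary 2.** Suppose $\mu>0$ and $\eta\le1/16$. Then
$$\mathrm{Cov}(\hat\theta)\preceq(1+C\eta)S(\mu),\qquad\mathrm{Cov}(\hat\theta-\hat\theta_{\rm or})\preceq C\eta\,S(\mu).$$
Conversely, for every estimator $\tilde\theta$ and every $u$ there is a $\theta'$ with $(1-\eta^{1/4})\mu\le X\theta'\le(1+\eta^{1/4})\mu$ and
$$\mathbb E_{\theta'}\langle u,\tilde\theta-\theta'\rangle^2\ge(1-C\sqrt\eta)\,u^\top S(X\theta')u .$$

On a balanced problem, $O(d/\varepsilon)$ expected counts therefore give efficiency $1-\varepsilon$ in every direction, however large $n$ is.

### 4.2 Mixtures with Known Components

Suppose the columns of $X$ are probability vectors and we observe $T$ i.i.d. draws from the distribution $p=X\theta$ on $[n]$. At interior points, the Cramér–Rao bound for this model is $(S(p)-\theta\theta^\top)/T$.

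**Corollary 3.** For every $X$ and $T\ge1$ there is an unbiased estimator of $\theta$ such that, for every $p$,
$$\mathrm{Cov}(\hat\theta)\preceq\frac{S(p+g/T)-\theta\theta^\top}{T}\qquad\text{for some }g\ge0\text{ with }\sum_ig_i\le Cd .$$

The components need not be separated, the weights need not be bounded below, and the alphabet size does not enter.

## 5 Choice of Estimator

It is natural to ask when the plain MLE $\hat\theta_{\rm mle}$, which maximizes the likelihood over $\Theta$, can be used instead. The answer is governed by $d\eta^3$.

**Theorem 3.**

(a) Let $\mu>0$, $\delta\in(0,1)$ and $\alpha=\big(\sqrt\eta+\sqrt{d\eta^3}\big)\big(C\log(en/\delta)\big)^C$. If $\alpha\le1$, then for each $u$, with probability at least $1-\delta$,
$$|\langle u,\hat\theta_{\rm mle}-\hat\theta_{\rm or}\rangle|\le\alpha\sqrt{u^\top S(\mu)u}.$$

(b) For every even $d$ and every $0<\eta\le c$ there are a problem with this value of $\eta$ and $\sum_i\mu_i=2d/\eta$, and a vector $u$, such that
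$$\mathbb E\,\langle u,\hat\theta_{\rm mle}-\theta\rangle^2\ \ge\ c\,d\eta^3\ \mathbb E\,\langle u,\hat\theta_{\rm ls}-\theta\rangle^2\ \ge\ c\,d\eta^3\ u^\top S(\mu)u .$$

The proof is in Appendix E. On balanced problems, $d\eta^3$ is small exactly when the expected total count is much larger than $d^{4/3}$. The exponent is below the usual $2$ because the first-order bias of the MLE vanishes in mixture coordinates, a fact known in fixed dimension (Amari, 1985). The next term does not vanish, and it accumulates over the parameters. For constant $\eta$, the MLE can lose a factor of order $d$ to least squares, while Algorithm 2 stays within $1+C\eta$ of the oracle.

**Discussion:** For quadratic metrics in model (1), not knowing the variances or the metric costs $\Theta(d)$ pseudo-counts in the worst case. Some limitations remain. We assume a well-specified model, have not optimized the constants, and report no experiments. Our estimator can fall outside $\Theta$. When $\eta$ is large, biased estimators that exploit the constraint $X\theta\ge0$ can beat the Cramér–Rao bound, and we do not claim to match them. The threshold in Theorem 3 is sharp only up to logarithmic factors.

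## References

- J. Acharya, H. Das, A. Orlitsky, A. T. Suresh. A unified maximum likelihood approach for estimating symmetric properties of discrete distributions. *ICML*, 2017.
- R. Adamczak, B. Polaczyk, M. Strzelecki. Modified log-Sobolev inequalities, Beckner inequalities and moment estimates. *J. Funct. Anal.*, 2022.
- S. Amari. *Differential-Geometrical Methods in Statistics*. Springer, 1985.
- P. Awasthi, A. Das, R. Sen, A. T. Suresh. On the benefits of maximum likelihood estimation for regression and forecasting. arXiv:2106.10370, 2021.
- X. Bing, F. Bunea, S. Strimas-Mackey, M. Wegkamp. Likelihood estimation of sparse topic distributions in topic models and its applications to Wasserstein document distance calculations. *Ann. Statist.*, 2022.
- O. Bousquet, A. Elisseeff. Stability and generalization. *JMLR*, 2002.
- L. H. Y. Chen. Poisson approximation for dependent trials. *Ann. Probab.*, 1975.
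- M. B. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.
- S. Compton, G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730, 2025.
- D. Firth. Bias reduction of maximum likelihood estimates. *Biometrika*, 1993.
- R. D. Gill, B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- S. Gupta, J. C. H. Lee, E. Price, P. Valiant. Finite-sample maximum likelihood estimation of location. *NeurIPS*, 2022.
- Y. Han, K. Shiragur. On the competitive analysis and high accuracy optimality of profile maximum likelihood. *SODA*, 2021.
- A. Juditsky, A. Nemirovski. Nonparametric estimation by convex programming. *Ann. Statist.*, 2009.
- M. Lerasle, A. Roche. Finite sample behavior of the maximum likelihood estimator in the Poisson model under Gaussian design. arXiv:2609.34757, 2026.
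- L. Lin, F. Su, W. Mou, P. Ding, M. J. Wainwright. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. Preprint, 2024.
- A. Maurer, M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.
- J. Neyman, E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 1948.
- D. Ostrovskii, F. Bach. Finite-sample analysis of M-estimators using self-concordance. *Electron. J. Stat.*, 2021.
- S. Portnoy. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.*, 1988.
- A. Schick. On asymptotically efficient estimation in semiparametric models. *Ann. Statist.*, 1986.
- L. A. Shepp, Y. Vardi. Maximum likelihood reconstruction for emission tomography. *IEEE Trans. Med. Imaging*, 1982.
- P. Sur, E. J. Candès. A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS*, 2019.
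- J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

## A General Results for Weighted Least Squares

By (2), $S$ is nondecreasing, concave and positively homogeneous, hence superadditive. The minimizer $a=a_u(m)$ satisfies
$$\langle a,a-b\rangle_m=0\quad\text{whenever }X^\top b=u. \tag{4}$$
Taking the coordinate vector $e_i$ in (2) gives $v_i(m)\le m_i$, and a trace computation gives $\sum_iv_i(m)/m_i=d$. The matrix $A=XW(m)$ has rows $a_{x_i}(m)$ and satisfies $AX=X$. By Cauchy–Schwarz,
$$|a_u(m)_j|\le\sqrt{u^\top S(m)u}\quad\text{for all }j,\qquad\text{provided }v(m)\le m^2. \tag{5}$$

**Lemma 1.** The map $\Phi$ is well defined, nondecreasing and concave. If $m'>0$ and $w+\sqrt{v(m')}\le m'$, then $\Phi(w)\le m'$. The map $s$ is nondecreasing. Finally, $0<h_i\le1$, $\sum_ih_i=d$, and $h(tw)\le h(w)/t$ for $0<t\le1$.

*Proof.* Let $F_w(m)=w+\sqrt{v(m)}$. If $m'\le\lambda m$ with $\lambda\ge1$, then $F_w(m')\le\sqrt\lambda\,F_w(m)$. So $F_w$ is a $\frac12$-contraction for the complete metric $\max_i|\log(m_i/m_i')|$ on $(0,\infty)^n$, and it has a unique fixed point.

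The map $(w,m)\mapsto F_w(m)$ is nondecreasing and concave. Its iterates from a fixed starting point are therefore nondecreasing and concave in $w$, and so is their limit. The iterates from $m'$ decrease, which gives the comparison.

The remaining claims follow from $s=\sqrt{v(\Phi)}$, from $h=v(\Phi)/\Phi$, and from the fact that $x^2/(tw_i+x)$ increases in $x$. ∎

Concavity and $\Phi(0)>0$ also give $\Phi(\lambda w)\le\lambda\Phi(w)$ for $\lambda\ge1$, and the reverse inequality for $\lambda\le1$.

**Lemma 2.** Let $\Delta_i=|m_i'-m_i|/m_i\le\varepsilon<1$, $a=a_u(m)$ and $a'=a_u(m')$. Then
$$|a-a'|_m^2\le\frac{\sum_im_ia_i^2\Delta_i^2}{(1-\varepsilon)^2},\qquad|u^\top S(m')u-u^\top S(m)u|\le\frac{\sum_im_ia_i^2\Delta_i}{1-\varepsilon}.$$

*Proof.* Applying (4) for $m$ and for $m'$ gives $|a-a'|_{m'}^2=\langle a,a-a'\rangle_{m'-m}$. By Cauchy–Schwarz,
$$|a-a'|_{m'}^2\le(1-\varepsilon)^{-1}\sum_im_ia_i^2\Delta_i^2 .$$
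This implies the first claim. The second follows from it and from $u^\top S(m')u=|a|_{m'}^2-|a-a'|_{m'}^2$. ∎

## B Proof for Efficiency of Cross-Fitted Fisher Scoring

For a vector $N\sim\mathrm{Poi}(\nu)$ with independent entries we use the Poisson identity
$$\nu_j\,\mathbb EF(N)=\mathbb E[N_jF(N-e_j)]. \tag{6}$$

We first analyze one update (3). Fix $\bar m>0$ with $v(\bar m)\le\bar m^2$. This condition holds for the initial weights and for every value of $\Phi$. Put $\beta=\sqrt{v(\bar m)}$, so that $|A_{ij}|\le\beta_i$ by (5). Let $N\sim\mathrm{Poi}(\nu)$, where $\nu\ge0$ lies in the column space of $X$, so that $A\nu=\nu$. Write
$$w=Z^++5r,\qquad m=\Phi(w)=Z^++\omega,\qquad\omega=5r+s(w),\qquad a=a_u(m).$$
When $N_j\ge1$, a superscript $j$ denotes a quantity computed from $N-e_j$. All these quantities grow at most polynomially in $N$, so the expectations below exist.

**Lemma 3 (Stability).** For every $N$,
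$$\Gamma:=\sum_jN_j|a-a^j|_m^2\le\tfrac15|a|_{\omega^2/m}^2 .$$

*Proof.* Since $r_i\ge5\beta_i$, we have $0\le r_i-r_i^j\le A_{ij}^2/r_i\le|A_{ij}|/5$. Hence
$$|w_i-w_i^j|\le2|A_{ij}|\le\varepsilon w_i,\qquad\varepsilon=2/25 .$$
By the monotonicity and scaling of $\Phi$, it follows that $\Delta_i^j:=|m_i^j-m_i|/m_i\le\varepsilon$.

Write $s=s(w)$, so that $s_i^2=v_i(m)$. Let $q_{il}=m_l\,a_{x_i}(m)_l^2/s_i^2$. For each $i$ this is a probability vector in $l$, and it does not depend on $j$. Lemma 2 and $s_i+s_i^j\ge(2-\varepsilon)s_i$ give $|s_i^j-s_i|\le\frac23s_i\sum_lq_{il}\Delta_l^j$. Therefore
$$m_i\Delta_i^j\le2|A_{ij}|+\tfrac23s_i\sum_lq_{il}\Delta_l^j .$$

Set $\gamma_i=(\sum_jN_j(\Delta_i^j)^2)^{1/2}$. By Minkowski's inequality,
$$m_i\gamma_i\le2r_i+\tfrac23s_i\max_l\gamma_l .$$
At a maximizing index, $m_i\ge5r_i+s_i$ forces $\max_l\gamma_l\le2/5$. Substituting this back gives $m_i\gamma_i\le\frac25\omega_i$ for every $i$. By Lemma 2 again,
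$$\Gamma\le(1-\varepsilon)^{-2}\sum_im_ia_i^2\gamma_i^2\le\tfrac15\sum_ia_i^2\omega_i^2/m_i .\qquad∎$$

The next lemma takes the place of a union bound over the rows.

**Lemma 4.** For every fixed $b\in\mathbb R^n$,
$$\mathbb E|a-b|_\nu^2\le\tfrac32\,\mathbb E|a-b|_m^2+\mathbb E|b|_{\omega^2/m}^2. \tag{7}$$
If moreover $X^\top b=u$, then
$$\mathbb E|a|_\nu^2\le|b|_{\nu+g}^2,\qquad g=\mathbb E\,\frac{2(\nu-m)^2+\omega^2}{m}. \tag{8}$$

*Proof.* Let $z=a-b$. From $\nu=A\nu$ and (6),
$$\mathbb E|z|_\nu^2=\mathbb E\sum_{i,j}A_{ij}N_j(z_i^j)^2=\mathbb E\sum_iZ_iz_i^2+\mathbb E\sum_{i,j}A_{ij}N_j\big[2z_i(a_i^j-a_i)+(a_i^j-a_i)^2\big].$$
We have $Z_i\le m_i$, $(\sum_jA_{ij}^2N_j)^{1/2}\le m_i/5$ and $|A_{ij}|\le m_i/25$. Cauchy–Schwarz, first in $j$ and then in $i$, gives
$$\mathbb E|z|_\nu^2\le\mathbb E\big(|z|_m+\sqrt\Gamma/5\big)^2\le\mathbb E\big[\tfrac54|z|_m^2+\Gamma/5\big].$$
Lemma 3 and $\omega\le m$ give $\Gamma\le\frac25(|z|_m^2+|b|_{\omega^2/m}^2)$. This proves (7).

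If $X^\top b=u$, then (4) gives $\langle b,z\rangle_m=-|z|_m^2$. Hence
$$|a|_\nu^2-|b|_\nu^2=|z|_\nu^2-2|z|_m^2+2\langle b,z\rangle_{\nu-m}\le|z|_\nu^2-\tfrac32|z|_m^2+2|b|_{(\nu-m)^2/m}^2 .$$
Taking expectations and using (7) proves (8). ∎

**Lemma 5.** Let $\sigma_i^2=\sum_jA_{ij}^2\nu_j$ and $\rho_i^2=\sigma_i^2+\beta_i^2$. The vector $g$ in (8) satisfies
$$g_i\lesssim\rho_i+\sqrt{\mathbb Ev_i(m)},\qquad\nu_ig_i\lesssim\rho_i^2+\mathbb Ev_i(m).$$

*Proof.* Drop the index $i$ and put $D=|Z-\nu|+\omega$. Then $|\nu-m|\le D$, so $g\le3\,\mathbb E[D^2/m]$. Also $m\ge\omega$ and $\nu/m\le1+D/\omega\le2D/\omega$. Since $\omega\ge r$,
$$\frac{D^2}{m}\lesssim\frac{|Z-\nu|^2}{r}+\omega,\qquad\frac{\nu D^2}{m}\lesssim\frac{|Z-\nu|^3}{r}+\omega^2 .$$

For $k\ge2$, the $k$-th cumulant of $Z$ is at most $\beta^{k-2}\sigma^2\le\rho^k$ in absolute value. Thus $\mathbb E|Z-\nu|^6\lesssim\rho^6$.

Next let $Q=\sum_jA_{ij}^2N_j$. By (6),
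$$\sigma^2\,\mathbb E\,r^{-2}\le\sum_{j:A_{ij}\ne0}A_{ij}^2\nu_j\,\mathbb E\frac1{Q+A_{ij}^2}=\Pr(Q>0)\le1 .$$
Together with $r\ge\beta$, this gives $\mathbb E\,r^{-2}\le2/\rho^2$. By Cauchy–Schwarz, $\mathbb E[|Z-\nu|^k/r]\lesssim\rho^{k-1}$ for $k=2,3$. Finally, $\mathbb E\,\omega^2\lesssim\rho^2+\mathbb Ev(m)$. ∎

We now combine the updates.

**Lemma 6.** Let $Y\sim\mathrm{Poi}(\lambda)$, where $\lambda\ge0$ lies in the column space of $X$. For every $u$, the output $m$ of Algorithm 1 satisfies
$$\mathbb E|a_u(m)|_\lambda^2\le u^\top S(\lambda+Ch(\lambda))u .$$

*Proof.* The batches $N^{(k)}\sim\mathrm{Poi}(\nu^{(k)})$, with $\nu^{(k)}=2^{-k}\lambda$, are independent. Let $\tau=\Phi(0)=s(0)$. Since $\sqrt{v(676\tau)}=26\tau$, we have $U(676\tau,0)=676\tau$. So a run started at a deterministic level $k_0$ agrees with Algorithm 1 whenever no higher level is occupied. By Fatou's lemma, it suffices to prove the bound for such runs, for all $k_0$ with $\sum_i\nu_i^{(k_0)}\le1$.

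Let $\rho^{(k)}$ be the vector of Lemma 5 for the update at level $k$. It depends only on the earlier batches. Write $s^{(k)}=s(\nu^{(k)})$. We claim that
$$\mathbb E(\rho^{(k)})^2\le K^2(s^{(k)})^2,\qquad K=208. \tag{9}$$
At level $k_0$ we have $\rho^2\le2\beta^2=2\cdot676\,\tau^2$, so (9) holds.

Suppose (9) holds at level $k$, and let $w$ and $m$ come from that update. Then $\mathbb EZ^+\le\nu^{(k)}+Ks^{(k)}$ and $\mathbb E\,r\le5Ks^{(k)}$. Hence $\mathbb Ew\le\nu^{(k)}+26Ks^{(k)}$. The vector $m'=52K\,\Phi(\nu^{(k)})$ satisfies
$$\mathbb Ew+\sqrt{v(m')}\le\nu^{(k)}+\big(26K+\sqrt{52K}\big)s^{(k)}\le m' .$$
Jensen's inequality and Lemma 1 give $\mathbb Em\le\Phi(\mathbb Ew)\le m'$. Therefore
$$\mathbb Ev(m)\le v(\mathbb Em)\le52K\,(s^{(k)})^2. \tag{10}$$

Now apply (7) with $b=0$ and $u=x_i$, conditionally on the earlier batches. Since $\nu^{(k-1)}=2\nu^{(k)}$,
$$\mathbb E(\rho_i^{(k-1)})^2=2\,\mathbb E|a_{x_i}(m)|_{\nu^{(k)}}^2+\mathbb Ev_i(m)\le4\,\mathbb Ev_i(m)\le208K\,(s_i^{(k-1)})^2 .$$
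This proves (9) by induction.

At level $1$, put $\nu=\lambda/2$ and average (8) over the earlier batches. For every fixed $b$ with $X^\top b=u$ we obtain $\mathbb E|a_u(m)|_\nu^2\le|b|_{\nu+\bar g}^2$, where $\bar g=\mathbb Eg$. Lemma 5, (9) and (10) give $\bar g\lesssim s(\nu)$ and $\nu\bar g\lesssim s(\nu)^2$. Consequently
$$\bar g\lesssim\frac{s(\nu)^2}{\nu+s(\nu)}=h(\nu)\le2h(\lambda).$$
Minimizing over $b$ by (2) and multiplying by $2$ completes the proof. ∎

*Proof of Theorem 1.* The folds are independent $\mathrm{Poi}(\mu/3)$ vectors. We regard the level labels as part of each fold. Fix $u$, and put $a^{(f)}=a_u(m^{(f)})$. Since $X^\top a^{(f)}=u$,
$$\langle u,\hat\theta-\theta\rangle=\sum_fV_f,\qquad V_f=\langle a^{(f-1)},Y^{(f)}-\mu/3\rangle. \tag{11}$$
Each $V_f$ has mean zero given the other two folds. Moreover $\mathbb EV_f^2=\mathbb E|a^{(f-1)}|_{\mu/3}^2$, which is finite by Lemma 6. So $\hat\theta$ is unbiased.

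The variable $V_f$ does not depend on fold $f+1$, so $\mathbb E[V_fV_{f+1}]=0$. This covers all three pairs. Lemmas 6 and 1 now give
$$\mathrm{Var}\langle u,\hat\theta\rangle\le3\,u^\top S\big(\mu/3+Ch(\mu/3)\big)u\le u^\top S\big(\mu+9Ch(\mu)\big)u .\qquad∎$$

## C Lower Bound on the Number of Pseudo-Counts

*Proof of Theorem 2.* Let $K=d-1$ and $\theta=(t,\sigma_1,\dots,\sigma_K)$. Take $K$ pairs of rows with means $(\sigma_j+t,\ \sigma_j)$, and let the target be $t$. Draw the $\sigma_j$ independently and uniformly from $\{0,1\}$, and let $P_t$ be the resulting law of one pair.

With $Q=\mathrm{Poi}(1)\otimes\mathrm{Poi}(1)$ we have $P_0\ge Q/2$ and
$$2(P_t-P_0)=(\mathrm{Poi}(t)-\delta_0)\otimes\delta_0+(\mathrm{Poi}(1+t)-\mathrm{Poi}(1))\otimes\mathrm{Poi}(1).$$
For $0\le t\le1$, both terms have densities of norm $O(t)$ in $L^2(Q)$. Thus $\chi^2(P_t\|P_0)\lesssim t^2$. For $t_1=c/\sqrt K$, the laws $P_0^{\otimes K}$ and $P_{t_1}^{\otimes K}$ are then within total variation distance $1/2$. By Le Cam's two-point bound, for some $t\in\{0,t_1\}$ the risk averaged over $\sigma$ is at least $c/K$.

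Let $G=\sup_\theta\sum_ig_i(\theta)$ and $J=\#\{j:\sigma_j=0\}$. If $J\ge K/4$, use the weights $(1/J,-1/J)$ on these $J$ pairs in (2). This gives
$$u^\top S(\mu+g)u\le4t_1/K+16G/K^2 .$$
The event $J<K/4$ has probability at most $4/K$. On it, the weights $(1/K,-1/K)$ on all pairs give the bound $(3K+G)/K^2$.

Averaging the assumed inequality over $\sigma$ yields $1/K\lesssim C_0(K^{-3/2}+G/K^2)$. For $d\ge CC_0^2$, this forces $G\ge cd/C_0$. ∎

## D Proofs for the Applications

*Proof of Corollary 1.* Use $a=W_0^\top u$ in (2) and apply Theorem 1. For least squares, $P=XW_0$ is an orthogonal projection, so $\mathrm{Tr}(P\,\mathrm{diag}(h)P)\le\sum_ih_i=d$. ∎

*Proof of Corollary 2.* Since $\mu+\sqrt{v(3\mu)}\le3\mu$, Lemma 1 gives $\Phi(\mu)\le3\mu$. Hence $s(\mu)^2\le3\eta\mu^2$ and $h(\mu)\le3\eta\mu$, which proves the first bound.

By (11) and (4), the covariance of $\langle u,\hat\theta\rangle$ and $\langle u,\hat\theta_{\rm or}\rangle$ equals $\mathbb E\langle a^{(1)},a_u(\mu)\rangle_\mu=u^\top S(\mu)u$. Thus $\mathrm{Cov}(\hat\theta-\hat\theta_{\rm or})=\mathrm{Cov}(\hat\theta)-S(\mu)$, which proves the second bound.

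For the converse, normalize $u^\top S(\mu)u=1$. Let $\theta_t=\theta+tS(\mu)u$ for $|t|\le L=\eta^{-1/4}$. Since $|x_i^\top S(\mu)u|\le\sqrt\eta\,\mu_i$, these parameters lie in the stated neighborhood.

Give $t$ the density $L^{-1}\cos^2(\pi t/2L)$, whose Fisher information is $\pi^2\sqrt\eta$. The model's Fisher information for $t$, averaged over the pair $\pm t$, is at most $(1-\sqrt\eta)^{-1}$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the reciprocal of the sum of the prior information and the average model information. So the Bayes risk is at least $1-C\sqrt\eta$. By concavity, the prior average of $u^\top S(X\theta_t)u$ is at most $1$. Some $t$ therefore satisfies the claim. ∎

*Proof of Corollary 3.* Split the draws into three folds of size at least $\lfloor T/3\rfloor$. For each fold, draw $M\sim\mathrm{Poi}(T/12)$. If $M\le T/3$, run Algorithm 1 on the first $M$ draws of the fold. Otherwise, which has probability at most $e^{-cT}$, use the weights $\tau=\Phi(0)$.

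By (5), $|a_u(\tau)|_p^2\le u^\top S(\tau)u$. Couple the procedure with a run on a full Poisson sample. Lemma 6 with $\lambda=Tp/12$ and the superadditivity of $S$ give
$$\mathbb E|a_u(m)|_p^2\le u^\top S(p+g/T)u,\qquad g=12C\,h(\lambda)+Te^{-cT}\tau .$$
Since $\tau=h(0)$, we have $\sum_ig_i\lesssim d$.

Let a draw with value $i$ in fold $f$ contribute $W(m^{(f-1)})e_i/T$ to $\hat\theta$. As in the proof of Theorem 1, the contributions have mean $\theta/T$ and are uncorrelated. In direction $u$, each has variance $(\mathbb E|a_u(m)|_p^2-\langle u,\theta\rangle^2)/T^2$. ∎

## E The Threshold for the MLE

### E.1 Upper bound

We may assume $\eta\le1$. Put $\xi_i=S(\mu)^{1/2}x_i/\mu_i$. Then
$$\sum_i\mu_i\xi_i\xi_i^\top=I,\qquad|\xi_i|^2\le\eta,\qquad\sum_i\mu_i|\xi_i|^2=d .$$
Define
$$G=\sum_i(y_i-\mu_i)\xi_i,\qquad B=\sum_i(y_i-\mu_i)\xi_i\xi_i^\top .$$
Write parameters as $\theta+S(\mu)^{1/2}z$, so that the oracle is $z=G$. Let $t_i=\xi_i^\top z$ and $q(t)=t^2-t^3$. The gradient of the log-likelihood in $z$ is
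$$\Psi(z)=G-z+R(z)+\sum_iy_i\frac{t_i^4}{1+t_i}\xi_i,\qquad R(z)=-Bz+\sum_iy_iq(t_i)\xi_i. \tag{12}$$
We will use the Bessel inequalities
$$\Big|\sum_i\mu_if_i\xi_i\Big|\le|f|_\mu,\qquad\Big|\sum_iy_if_i\xi_i\Big|\le\|I+B\|^{1/2}|f|_y .$$

Write $V\prec\kappa$ if $\|V\|_{L^p}\le(Cp)^C\kappa$ for all $p\ge2\log(en)$. This relation is preserved under products and under maxima of $O(n^2)$ variables.

For a fixed unit vector $u$ we have $\log\mathbb Ee^{\pm u^\top G}\le1$, so $u^\top G\prec1$. For independent symmetric matrices $H_i$, Tropp (2012) shows that $\mathbb E\,\mathrm{Tr}\,e^{\sum_iH_i}\le\mathrm{Tr}\,e^{\sum_i\log\mathbb Ee^{H_i}}$. This gives $\mathbb E\,\mathrm{Tr}\,e^{\pm B/\sqrt\eta}\le ed$, so $\|B\|\prec\sqrt\eta$.

For a vector $z$ that is polynomial in $y$, let $D_j^\pm z=z(y\pm e_j)-z(y)$ and
$$J(z)=\sum_{j,\pm}(\mu_j+y_j)\,D_j^\pm z\,(D_j^\pm z)^\top .$$
The Poisson moment inequality of Adamczak et al. (2022) states that, for $p\ge2$,
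$$\|F-\mathbb EF\|_{L^p}\le C\sqrt p\,\Big\|\Big(\sum_j\mu_j(D_j^+F)^2+y_j(D_j^-F)^2\Big)^{1/2}\Big\|_{L^p}. \tag{13}$$
Call $z$ *stable* if $\max_i|\xi_i^\top z|\prec\sqrt\eta$, $|D_j^\pm z|\prec|\xi_j|$ for all $j$, and $\|J(z)\|\prec1$. The vector $G$ is stable.

**Lemma 7.** If $z$ is stable, then $|D_j^\pm R(z)|\prec\sqrt\eta\,|\xi_j|$ and $\|J(R(z))\|\prec\eta$. Consequently $u^\top(R(z)-\mathbb ER(z))\prec\sqrt\eta$ for each unit vector $u$, and $G+R(z)-\mathbb ER(z)$ is stable.

*Proof.* Write $\Delta_j=D_j^\pm z$ and $t_j'=t_j+\xi_j^\top\Delta_j$. Then
$$D_j^\pm R(z)=\pm\big(q(t_j')-t_j'\big)\xi_j-B\Delta_j+\sum_iy_i\big[q(t_i+\xi_i^\top\Delta_j)-q(t_i)\big]\xi_i. \tag{14}$$
Expanding $q$, this equals $\kappa_j\xi_j+M\Delta_j+E_j$, where
$$M=-B+\sum_iy_iq'(t_i)\xi_i\xi_i^\top,\qquad E_j=\sum_iy_i\kappa_{ij}(\xi_i^\top\Delta_j)^2\xi_i .$$
Here $\kappa_j\prec\sqrt\eta$, $\|M\|\prec\sqrt\eta$ and $\kappa_{ij}\prec1$. The first two terms satisfy the claimed bounds directly. For the third, Cauchy–Schwarz gives
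$$(u^\top E_j)^2\le\max_i\kappa_{ij}^2\ \|I+B\|\ |\Delta_j|^2\sum_iy_i(u^\top\xi_i)^2(\xi_i^\top\Delta_j)^2. \tag{15}$$
Hence $|E_j|\prec\eta|\xi_j|$. Now sum (15) with weights $\mu_j+y_j$, using $|\Delta_j|^2\prec\eta$ and $\xi_i^\top J(z)\xi_i\prec\eta$. This gives $\|\sum_j(\mu_j+y_j)E_jE_j^\top\|\prec\eta^2$. The last two claims follow from (13). ∎

Define $z_1=G$ and $z_{k+1}=G+R(z_k)-\mathbb ER(z_k)$ for $k=1,2$. All three vectors are stable.

**Lemma 8.** For $k=1,2$, we have $|\mathbb ER(z_k)|\prec\sqrt{d\eta^3}$.

*Proof.* By (6),
$$\mathbb ER(z)=\sum_i\mu_if_i\xi_i,\qquad f_i=\mathbb E\big[q(t_i+D_i^+t_i)-D_i^+t_i\big].$$
By Bessel's inequality, it suffices to show that $f_i\prec\eta|\xi_i|^2$.

For $k=1$ we have $t_i=g_i:=\xi_i^\top G$. Here $\mathbb Eg_i=0$, $\mathbb Eg_i^2=D_i^+g_i=|\xi_i|^2$ and $|\mathbb Eg_i^3|\le\eta|\xi_i|^2$. The two terms of order $|\xi_i|^2$ cancel, leaving $|f_i|\lesssim\eta|\xi_i|^2$.

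For $k=2$ we have $t_i=g_i+g_i'$, where $g_i'=\xi_i^\top(R(G)-\mathbb ER(G))$. Lemma 7 gives $g_i'\prec\sqrt\eta|\xi_i|$ and $D_i^+g_i'\prec\sqrt\eta|\xi_i|^2$. Up to terms $\prec\eta|\xi_i|^2$, the value of $f_i$ therefore changes by
$$2\,\mathbb E[g_ig_i']-\mathbb ED_i^+g_i'=2\sum_j\mu_j(\xi_i^\top\xi_j)(\xi_i^\top b_j)-\xi_i^\top b_i,\qquad b_j=\mathbb ED_j^+R(G). \tag{16}$$

Take expectations in (14) with $z=G$, using (6), $\mathbb EB=0$ and $\mathbb Eq'(g_l+|\xi_l|^2)=O(\eta)$. This gives
$$b_j=\bar\kappa_j\xi_j+\bar M\xi_j+\sum_l\mu_l\bar\kappa_{lj}(\xi_l^\top\xi_j)^2\xi_l,\qquad|\bar\kappa_j|,\ \|\bar M\|\lesssim\eta,\quad|\bar\kappa_{lj}|\lesssim1 .$$
The estimate (15), with $\mu$ in place of $y$, now yields $|b_j|\lesssim\eta|\xi_j|$ and $\|\sum_j\mu_jb_jb_j^\top\|\lesssim\eta^2$. By Cauchy–Schwarz, (16) is $O(\eta|\xi_i|^2)$. ∎

*Proof of Theorem 3(a).* On the segment between two stable vectors, $R$ has Lipschitz constant $\prec\sqrt\eta$. Lemma 7, applied to each coordinate, gives $|z_2-z_1|\prec\sqrt{d\eta}$. With Lemma 8 we get $|z_3-z_2|\prec\sqrt d\,\eta$. Hence
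$$|G-z_3+R(z_3)|=|R(z_3)-R(z_2)+\mathbb ER(z_2)|\prec\sqrt{d\eta^3}.$$
When $\max_i|t_i|\le1/4$ at $z_3$, the last term of (12) has norm at most $C\|I+B\|\max_i|t_i|^3\,|z_3|$. This is also $\prec\sqrt{d\eta^3}$.

Fix a unit vector $u$ and apply Markov's inequality with $p\asymp\log(en/\delta)$. If the constant in $\alpha$ is large enough, then $\sqrt\eta\le1/4$, and with probability at least $1-\delta$,
$$\|B\|\le\tfrac12,\qquad\max_i|\xi_i^\top z_3|\le\tfrac14,\qquad|\Psi(z_3)|\le\tfrac\alpha{20},\qquad|u^\top(z_3-G)|\le\tfrac\alpha2 .$$

On the unit ball around $z_3$ we then have $|t_i|\le1/2$ for all $i$, so the log-likelihood is $\frac15$-strongly concave there. Its maximizer over the ball lies within $5|\Psi(z_3)|\le\alpha/4$ of $z_3$. It is therefore interior, and by concavity it is the unique MLE. Its distance from $G$ in direction $u$ is at most $\alpha$. Undoing the change of variables proves the claim. ∎

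### E.2 Lower bound

*Proof of Theorem 3(b).* Let $p=(5,4,1)/10$, $\zeta=(1,-2,3)/\sqrt3$ and $M_r=\sum_kp_k\zeta_k^r$. Then
$$M_1=M_3=0,\qquad M_2=1,\qquad M_5=\frac4{3\sqrt3}.$$
Take $K=d/2$ independent blocks. Each block has its own parameters $(\gamma,\beta)$ and three rows with means $p_k(\gamma+\beta\zeta_k)$. Let the true value in every block be $(\lambda,0)$, where $\lambda=4/\eta$. Then $S(\mu)=\lambda I$, $\max_iv_i(\mu)/\mu_i^2=4/\lambda=\eta$ and $\sum_i\mu_i=2d/\eta$.

In one block, the MLE is $\hat\gamma=\sum_ky_k$ and $\hat\beta=\hat\gamma\,t$, where $t$ maximizes $\sum_ky_k\log(1+t\zeta_k)$ over a bounded interval. Put $T_r=\sum_k(y_k/\lambda-p_k)\zeta_k^r$, so that $\hat\beta=\lambda(1+T_0)t$. For $y/\lambda$ near $p$, the implicit function theorem shows that $t$ is analytic and solves
$$\sum_{r\ge1}(-t)^{r-1}(M_r+T_r)=0 .$$
Its homogeneous parts of degree at most four are
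$$t_1=T_1,\qquad t_2=-T_1T_2,\qquad t_3=T_1T_2^2+T_1^2T_3-M_4T_1^3,$$
$$t_4=-T_1T_2^3-3T_1^2T_2T_3+4M_4T_1^3T_2-T_1^3T_4+M_5T_1^4 .$$

For $l\ge2$, the joint cumulant of $T_{r_1},\dots,T_{r_l}$ is $\lambda^{1-l}M_{r_1+\dots+r_l}$. Therefore
$$\mathbb Et_1=\mathbb Et_2=0,\qquad\mathbb Et_3=\frac{2M_5}{\lambda^2},\qquad\mathbb Et_4=-\frac{3M_5}{\lambda^2}+O(\lambda^{-3}),$$
and $\mathbb E[T_0(t_1+t_2+t_3)]=O(\lambda^{-3})$. The Taylor remainder has expectation $O(\lambda^{-5/2})$. The event that $y/\lambda$ is far from $p$ contributes an exponentially small amount. Hence
$$\mathbb E\hat\beta=-M_5/\lambda+O(\lambda^{-3/2}).$$

Let $\langle u,\theta\rangle$ be the sum of the $K$ parameters $\beta$. For large $\lambda$, the squared bias of the MLE is at least $cK^2/\lambda^2$. Least squares is unbiased and acts on each block separately, so its variance is at most $CK\lambda$. The ratio is at least $cK/\lambda^3$, which is of order $d\eta^3$. The last inequality of the theorem follows from (2). ∎
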